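# The best possible Newton-stability of $\mathcal Z$-eigenpairs of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Summary**

The convergence guarantees of Newton-type methods for $\mathcal Z$-eigenpairs are governed by the Newton-stability parameter $\gamma$, whose reciprocal is the condition number of the eigenvector. We determine how large $\gamma$ can be at all eigenpairs of an $n$-dimensional real symmetric tensor of unit spectral norm. For each fixed even order $m\ge4$ the answer is $\Theta(n^{-1/3})$. It is $2/(n-1)$ for matrices and $\Theta(1)$ for each fixed odd order. The upper bound is topological. It is attained, up to a constant factor, by recursively constructed fourth-order tensors whose only eigenvectors are the signed coordinate vectors. Consequently, for fixed even $m\ge 4$, the cubic error constant certified by the convergence theorem for the modified normalized Newton method is at least of order $n^{2/3}$ at some eigenpairs of every tensor, and this order is sharp. The upper bound on $\gamma$ also holds for *US*-eigenpairs of complex symmetric tensors of either parity.

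**KEYWORDS**

$\mathcal Z$-eigenpairs, *US*-eigenpairs, Newton-stability, condition number, Lusternik–Schnirelmann category, symmetric tensors

## 1 | INTRODUCTION

The $\mathcal Z$-eigenvectors of a symmetric tensor, introduced by Qi [1] and Lim [2], are the critical points of a homogeneous polynomial on the unit sphere. Shifted power methods [3] are designed for the local extrema among them. Newton-type methods can reach the saddle points as well, and are therefore used when all eigenpairs are wanted.

Jaffe, Weiss and Nadler [4] proved that their orthogonal Newton correction method converges locally and quadratically at every $\gamma$-Newton-stable eigenpair. Zhao, Zheng, Liang and Xu [5] proposed the modified normalized Newton method (MNNM) and proved cubic convergence under the same hypothesis, with an error constant proportional to $\gamma^{-2}$. All eigenpairs of a generic tensor satisfy the hypothesis for some $\gamma>0$ [4, 6], but genericity gives no information on the size of $\gamma$. We ask how good the guarantee can be, at all eigenpairs at once, for the most favorable tensor.

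The closest earlier work is that of Beltrán, Bétermin, Grabner and Steinerberger [7]. They showed that the best possible eigenvector condition number of a complex $n\times n$ matrix, relative to the operator norm, is of order $n^{1/2}$, and they found the leading constant. The analogous problem of Shub and Smale for roots of polynomials was solved in [8]. For tensors, Chang, Pearson and Zhang [9] used critical point theory to obtain at least $n$ eigenpairs in even order, and Basso and Tu [10] derived constraints on their Morse indices. These topological results do not estimate the Hessians. The obvious even-order candidates, such as $\sum x_i^4$ or a quadratic form multiplied by $\|x\|^2$, have eigenpairs with $\gamma=O(1/n)$. We know of no earlier even-order construction that does better.

We show that the optimal order is $n^{-1/3}$ for every fixed even $m\ge4$. The upper bound follows from a short Lusternik–Schnirelmann argument. The main result is the matching construction. It requires a function whose Hessian changes substantially over distances of order $n^{-1/3}$, without any ill-conditioned critical point appearing elsewhere. It turns out that a polynomial of degree four can do this.

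Section 2 fixes notation and recalls MNNM. Section 3 proves the two bounds, with one estimate deferred to the Appendix. Section 4 applies them to MNNM and to *US*-eigenpairs, and Section 5 states what remains open.

## 2 | PRELIMINARIES

This section introduces the quantity to be optimized, the classical theorems we use, and the method of [5].

### 2.1 | Definitions and known results

Let $m,n\ge2$, and let $\Sigma$ be the Euclidean unit sphere of $\mathbb R^n$. Write $\mathbb{RS}^{[m,n]}$ for the real symmetric tensors of order $m$ and dimension $n$. For such a tensor $\mathcal A$, let $\mathcal Ax^k$ be its contraction with $k$ copies of $x$, and put
$$\mu(x)=\mathcal Ax^m,\qquad g(x)=\mathcal Ax^{m-1}-\mu(x)x,\qquad \|\mathcal A\|=\max_{x\in\Sigma}|\mu(x)|.$$
By Banach's theorem [11], $\|\mathcal A\|$ is also the norm of $\mathcal A$ as a multilinear form.

**Definition 1.** A pair $(\lambda_*,x_*)\in\mathbb R\times\Sigma$ is a $\mathcal Z$-eigenpair of $\mathcal A$ if $\mathcal Ax_*^{m-1}=\lambda_*x_*$.

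**Definition 2** (See [4])**.** Let the columns of $U$ be an orthonormal basis of $x_*^\perp$. Denote by $\gamma(x_*)$ the smallest absolute value of an eigenvalue of
$$H_p(x_*)=U^T\big((m-1)\mathcal Ax_*^{m-2}-\lambda_*I\big)U.$$
The eigenpair is $\gamma$-Newton-stable if $\gamma(x_*)\ge\gamma>0$.

On $\Sigma$, the gradient of $\mu$ is $\operatorname{grad}\mu=mg$, and its Hessian at $x_*$ is $mH_p(x_*)$. We study
$$\Gamma(m,n)=\sup_{0\ne\mathcal A\in\mathbb{RS}^{[m,n]}}\ \min_{x_*}\ \frac{\gamma(x_*)}{\|\mathcal A\|},$$
where $x_*$ runs over all $\mathcal Z$-eigenvectors of $\mathcal A$.

This quantity has a meaning independent of any algorithm. If $\gamma(x_*)>0$, then under the perturbation $\mathcal A+t\mathcal E$ the eigenvector has velocity $-UH_p(x_*)^{-1}U^T\mathcal Ex_*^{m-1}$ at $t=0$. We have $\|\mathcal Ex_*^{m-1}\|\le\|\mathcal E\|$. Moreover, every unit vector $u\perp x_*$ equals $\mathcal Ex_*^{m-1}$ for the norm-one tensor given by $\mathcal Ex^m=\operatorname{Im}(x_*^Tx+\sqrt{-1}\,u^Tx)^m$. Hence $\|\mathcal A\|/\gamma(x_*)$ is exactly the relative condition number of $x_*$.

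We use three classical results.

- **Bernstein's inequality.** A trigonometric polynomial $\varphi$ of degree at most $m$ satisfies $\max|\varphi'|\le m\max|\varphi|$.
- **The Lusternik–Schnirelmann theorem** [12]. Let $X$ be a closed connected manifold, and let $\operatorname{cat}X$ be the least number of open sets, each contractible in $X$, that cover $X$. A smooth function on $X$ with finitely many critical points has at least $\operatorname{cat}X$ distinct critical values.
- **Krasnosel'skii's theorem** [13]. If a nontrivial finite cyclic group $\mathcal G$ acts freely and orthogonally on $\Sigma$, then $\operatorname{cat}(\Sigma/\mathcal G)=n$. For $\mathcal G=\{\pm I\}$ this is the familiar equality $\operatorname{cat}\mathbb{RP}^{n-1}=n$.

### 2.2 | Modified normalized Newton method

For a parameter $c\neq0$ and $x\in\Sigma$, let
$$J(x)=(m-1)\mathcal Ax^{m-2}-\mu(x)I-mx(\mathcal Ax^{m-1})^T+(2\mu(x)+c)xx^T.$$
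One iteration of MNNM maps $x$ to $x^+$, where
$$y=\frac{x-J(x)^{-1}g(x)}{\|x-J(x)^{-1}g(x)\|},\qquad x^+=\frac{y-J(x)^{-1}g(y)}{\|y-J(x)^{-1}g(y)\|}.\tag{1}$$
Near a $\gamma$-Newton-stable eigenpair, the proof of Theorem 2 in [5] gives $\|x^+-x_*\|\le M\|x-x_*\|^3+O(\|x-x_*\|^4)$, with
$$M=\frac1{2\gamma^2}\big((m-1)(m-2)G+2|c-(m-2)\lambda_*|\big)^2.\tag{2}$$
Here $G=G(\mathcal A)$ bounds the norms of the third-order tensors $\mathcal Ax_*^{m-3}$. The least value valid at all eigenvectors is $G=\|\mathcal A\|$: it suffices by Banach's theorem, and it is needed when $|\lambda_*|=\|\mathcal A\|$. We use this value, and set $M=\infty$ when $\gamma(x_*)=0$.

## 3 | THE OPTIMAL NEWTON-STABILITY

We first bound $\Gamma(m,n)$ from above, and then construct tensors that attain the order of the bound. Both parts use the following lemma.

**Lemma 1.** *Let $\|\mathcal A\|\le1$ and let $(\lambda_*,x_*)$ be $\gamma$-Newton-stable. Then $\gamma\le m$, and every $x\in\Sigma$ at geodesic distance $t$ from $x_*$ satisfies*
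$$\|\operatorname{grad}\mu(x)\|\ge m\gamma t-\tfrac12m^3t^2.\tag{3}$$
*In particular, all other eigenvectors are at geodesic distance at least $2\gamma/m^2$ from $x_*$.*

*Proof.* Bernstein's inequality on great circles bounds the spherical gradient of $\mu$ by $m$ and its spherical Hessian by $m^2$. Thus $\gamma\le m$.

Let $x(t)=x_*\cos t+u\sin t$, where $u\perp x_*$ is a unit vector. Write a unit vector $b\perp x_*$ as $b=au+b'$ with $b'\perp u$. Then $ax'(t)+b'$ is a unit tangent vector at $x(t)$. Therefore
$$\varphi(t)=\nabla\mu(x(t))^T(ax'(t)+b')$$
is a trigonometric polynomial of degree at most $m$ with $|\varphi|\le m$, and so $|\varphi''|\le m^3$. Also
$$\varphi(0)=0,\qquad \varphi'(0)=m\,b^T\big((m-1)\mathcal Ax_*^{m-2}-\lambda_*I\big)u.$$
We can choose $b$ so that $\varphi'(0)\ge m\gamma$. Taylor's formula then gives (3). ∎

### 3.1 | An upper bound

The proof moves critical values by local changes of the function, a standard device in Morse theory [14]. Lemma 1 measures how far they can be moved.

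**Theorem 1.** *Let $0\ne\mathcal A\in\mathbb{RS}^{[m,n]}$. Suppose that $\mu$ is invariant under a nontrivial finite cyclic group $\mathcal G$ acting freely and orthogonally on $\Sigma$. For even $m$ one may take $\mathcal G=\{\pm I\}$. Then, for each $1\le k\le n-1$, at least $k$ orbits of $\mathcal Z$-eigenvectors satisfy*
$$\gamma(x_*)\le m\Big(\frac3{n-k}\Big)^{1/3}\|\mathcal A\|.\tag{4}$$

*Proof.* Assume $\|\mathcal A\|=1$, and put $N=n-k$ and $\gamma_0=m(3/N)^{1/3}$. Suppose that at most $k-1$ orbits satisfy (4), and call the other eigenvectors *good*. By Lemma 1 there are finitely many good eigenvectors, so they are all $\gamma$-Newton-stable for some $\gamma>\gamma_0$. The open caps of radius $r=\gamma/m^2$ about them are pairwise disjoint, and each contains no eigenvector except its center.

We have
$$\int_0^r\big(m\gamma t-\tfrac12m^3t^2\big)\,dt=\frac{\gamma^3}{3m^3}>\frac1N.$$
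Hence there is a smooth function $\psi$, compactly supported in $(0,r)$, such that $\int\psi=1/N$ and $0\le\psi(t)<m\gamma t-\frac12m^3t^2$ on $(0,r)$.

Divide $[-1,1]$ into $N$ equal intervals. For each good eigenpair choose $s\in[-1,1]$, depending only on $\lambda_*$, such that $\lambda_*+s/N$ is the midpoint of one of these intervals. On the cap about $x_*$, add to $\mu$ the function
$$s\int_{\operatorname{dist}(x,x_*)}^r\psi(t)\,dt.$$
The resulting function is smooth and $\mathcal G$-invariant. By (3), it has the same finitely many critical points as $\mu$. Its values at the good points are midpoints, so it has at most $N+k-1=n-1$ critical values. This contradicts $\operatorname{cat}(\Sigma/\mathcal G)=n$. ∎

### 3.2 | Tensors attaining the bound

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. For every $n\ge2$ there is a quartic form $f_n$ on $\mathbb R^n$ such that:*

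1. *$|f_n|\le1$ on $\Sigma$;*
2. *the critical points of $f_n$ on $\Sigma$ are exactly the signed coordinate vectors;*
3. *at each of them, every eigenvalue of the spherical Hessian has absolute value at least $\kappa n^{-1/3}$.*

The construction starts from a diagonal quadratic form with gaps $1/n$. We couple its variables, with strength $\theta\approx n^{-1/3}$, to auxiliary variables $w$ and $v$. The coupling opens a Hessian gap of order $\theta$. It can oppose the ordering of the diagonal weights only by $O(\theta^3)$, which is too little to create critical points. The auxiliary variables have critical points of their own, and these are treated recursively. Adding variables to keep the degree low is a familiar idea, used for example in [15].

*Proof.* We use induction on $n$. Absolute constants $K\ge1$, $n_0$ and $\kappa$ will be fixed in this order. For $n\le n_0$, take $f_n(x)=\|x\|^2\sum_i(i/n)x_i^2$. Its Hessian eigenvalues have absolute value at least $2/n$, which suffices if $\kappa\le2n_0^{-2/3}$.

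**The construction.** Let $n>n_0$, and put
$$L=\lceil n^{5/6}\rceil,\qquad \theta=(Kn)^{-1/3},\qquad h=f_L.$$
Write a point of $\mathbb R^n$ as $\xi=(y^1,\dots,y^p,w,v)$, where $w,v\in\mathbb R^L$. Each block $y^j$ has length $L$, except that the last may be shorter. In formulas it is padded with zeros. Give the $k$th coordinate of $y^j$ the weight
$$d_{jk}=\frac{2jL+k}{n}.$$
Since $pL<n-L$, the weights lie in $[0,2]$. Weights from different blocks differ by more than $n^{-1/6}$. Define
$$q=\sum_{j,k}d_{jk}(y^j_k)^2,\qquad R=\|w\|^2+\|v\|^2,\qquad T(y)=\sum_{k<l}y_k(w_k+\theta y_k)\,y_l(v_l+\theta y_l),$$
and
$$f=(1+R)q+\theta\big(\|w\|^2-\|v\|^2\big)+10\big(\|w\|^4-\|v\|^4\big)+h(w)+h(v)+2\sum_jT(y^j).\tag{5}$$

On $\Sigma$ we have $0\le q\le2(1-R)$ and $|T(y^j)|\le4\|y^j\|^2$. Hence $|f|\le2+1+10+1+8=22$. Every monomial of $f$ has degree two or four. Multiply the quadratic ones by $\|\xi\|^2$ and divide the result by $22$. This gives a quartic form $f_n$ that equals $f/22$ on $\Sigma$, so property 1 holds.

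**The critical point equations.** For a block $y$, put
$$u=w+\theta y,\qquad z=v+\theta y,\qquad P_k=\sum_{i<k}y_iu_i,\qquad S_k=\sum_{l>k}y_lz_l.$$
Let $B$ be the matrix with $B_{lk}=y_ly_k$ for $k<l$ and all other entries zero. Then
$$T(y)=z^TBu,\qquad (Bu)_k=y_kP_k,\qquad (B^Tz)_k=y_kS_k,\qquad \|B\|\le\|y\|^2.$$
We write $u^j,z^j,B_j$ when the block must be specified. The Lagrange condition $\frac12\nabla f=\omega\xi$ consists of the equations
$$\big((1+R)d_{jk}-\omega\big)y_k+(u_k+\theta y_k)S_k+(z_k+\theta y_k)P_k=0\tag{6}$$
for each unpadded coordinate of each block $y=y^j$, together with
$$aw+\sum_jB_j^Tz^j+\tfrac12\nabla h(w)=0,\qquad -bv+\sum_jB_ju^j+\tfrac12\nabla h(v)=0.\tag{7}$$
Here
$$a=\theta+20\|w\|^2-(\omega-q),\qquad b=\theta+20\|v\|^2+(\omega-q).$$

**Critical points at which all blocks vanish.** In this case (6) holds trivially, $q=0$, and every $B_j=0$. If $w\ne0$, then (7) and Euler's identity give
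$$\omega=\theta+20\|w\|^2+2h(w)/\|w\|^2>0.$$
Similarly, $v\ne0$ gives $\omega<0$. Thus exactly one of $w,v$ is nonzero, and (7) says precisely that it is a critical point of $h$ on the unit sphere of $\mathbb R^L$. By induction, these points are the signed coordinate vectors of the $w$- and $v$-spaces.

Near such a point $(0,w_0,0)$, write $w=\sqrt{1-\tau}\,\hat w$, where $\|\hat w\|=1$ and $\tau=\sum_j\|y^j\|^2+\|v\|^2$. Apart from terms of order three and higher,
$$f=\theta+10+h(\hat w)+\big[2q-\theta\tau-\theta\|v\|^2-2(10+h(w_0))\tau\big].$$
The quadratic form in brackets is at most $-14\tau$. At a point $(0,0,v_0)$ the corresponding form is
$$2q+\theta\tau+\theta\|w\|^2+2(10-h(v_0))\tau\ge18\tau,$$
where now $\tau=\sum_j\|y^j\|^2+\|w\|^2$. In both cases, all Hessian eigenvalues of $f$ have absolute value at least $\min\{28,\kappa L^{-1/3}\}$.

**Coordinate vectors of the blocks.** Let $e_{ji}$ be the $i$th coordinate vector of the block $y=y^j$. Use the other $n-1$ coordinates as a chart of $\Sigma$ at $e_{ji}$. Apart from terms of order three and higher, $f-d_{ji}$ equals
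$$\begin{aligned}&\sum_{j'\ne j}\sum_k(d_{j'k}-d_{ji})(y^{j'}_k)^2+\sum_{k\ne i}\Big(\frac{k-i}n+2\theta^2\Big)y_k^2\\&\qquad+\theta\big(\|w\|^2-\|v\|^2\big)+2\theta\sum_{k<i}y_kw_k+2\theta\sum_{l>i}y_lv_l.\end{aligned}$$
In particular, $e_{ji}$ is a critical point. The matrix of this quadratic form is a direct sum of scalars of absolute value at least $\theta$ and of blocks
$$\begin{pmatrix}t&\theta\\\theta&-\theta\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}-t&\theta\\\theta&\theta\end{pmatrix},\qquad t\ge-2\theta^2.$$
The first block has one eigenvalue at most $-\theta$. Its other eigenvalue is at least $\frac{\sqrt5-1}2\theta-2\theta^2$, which exceeds $\theta/2$ when $n_0$ is large. The eigenvalues of the second block are the negatives of these. The Hessian is twice this matrix, so its eigenvalues have absolute value at least $\theta$.

**There are no other critical points.** In the Appendix we prove the following estimate. There is an absolute constant $C$ such that, for all sufficiently large $K$ and all $n>n_0(K)$, every critical point $\xi$ with a nonzero block satisfies
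$$\min_{j,i,\pm}\operatorname{dist}(\xi,\pm e_{ji})\le C\theta/\sqrt K.\tag{8}$$
The only property of the quartic form $h$ used there is $|h(w)|\le\|w\|^4$. Hence none of these constants depends on $\kappa$.

The points $\pm e_{ji}$ are $(\theta/88)$-Newton-stable for the tensor of $f_n$. By Lemma 1, no other critical point is closer to them than $\theta/704$. Fix $K$ so that $C/\sqrt K<1/704$. Then (8) forces $\xi=\pm e_{ji}$, which proves property 2.

Finally, take $n_0$ large enough for the preceding steps and so that $2\le L\le n/22^3$ for all $n>n_0$. Set $\kappa=\min\{2n_0^{-2/3},K^{-1/3}/22\}$. At every critical point, the Hessian eigenvalues of $f_n$ have absolute value at least
$$\tfrac1{22}\min\{\theta,\kappa L^{-1/3}\}\ge\kappa n^{-1/3}.$$
This proves property 3 and closes the induction. ∎

**Corollary 1.** *Let $n\ge2$. Then $\Gamma(2,n)=2/(n-1)$, and $1/m\le\Gamma(m,n)\le m$ for odd $m$. For even $m\ge4$,*
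$$\frac\kappa m\,n^{-1/3}\le\Gamma(m,n)\le m\Big(\frac3{n-1}\Big)^{1/3}.$$

*Proof.* For a matrix of norm one, $\min\gamma(x_*)$ is the smallest gap among $n$ numbers in $[-1,1]$. Equal spacing maximizes it.

For odd $m$, the form $x_1\|x\|^{m-1}$ has only the eigenvectors $\pm e_1$, and both have $\gamma=1/m$. Lemma 1 gives the upper bound.

For even $m\ge4$, the form $\|x\|^{m-4}f_n(x)$ equals $f_n$ on $\Sigma$, so Theorem 2 gives the lower bound. Theorem 1 with $k=1$ gives the upper bound. ∎

## 4 | APPLICATIONS

We now return to the two computational problems treated in [5].

### 4.1 | Computing all $\mathcal Z$-eigenpairs

The convergence neighborhood in [5] contains an unspecified radius, and the constant (2) grows with $|c|$. To use Theorem 2 we need a version with controlled constants. The proof is the usual frozen-Jacobian argument [16], with the term containing $c$ treated separately.

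**Theorem 3.** *For each $m$ there is a constant $C_m$ with the following property. Let $\|\mathcal A\|\le1$, let $(\lambda_*,x_*)$ be $\gamma$-Newton-stable, and let $|c|\ge\gamma$. If $x\in\Sigma$ and $\delta=\|x-x_*\|\le\gamma/(2C_m)$, then the step (1) is defined and*
$$\|x^+-x_*\|\le(C_m/\gamma)^2\delta^3\le\delta/4.$$

*Proof.* By Banach's theorem, all implied constants below depend only on $m$. Put $\Pi=I-xx^T$ and $H(x)=\Pi\big((m-1)\mathcal Ax^{m-2}-\mu(x)I\big)\Pi$. Applying $J=J(x)$ to $x$ and to vectors in $x^\perp$ shows that
$$J=H(x)+cxx^T+(m-1)g(x)x^T-xg(x)^T.$$
We have $g(x)=O(\delta)$ and $H(x)=H(x_*)+O(\delta)$. Comparing $H(x)+\gamma xx^T$ with its value at $x_*$, we see that the singular values of $H(x)$ on $x^\perp$ are at least $\gamma-O(\delta)$. Hence $\|J^{-1}\|\le2/\gamma$ when $\delta/\gamma$ is small. Since $Jx=cx+(m-1)g(x)$, we then also have $\|cJ^{-1}x\|\le2$.

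Let $y\in\Sigma$ satisfy $\eta=\|y-x_*\|\le\delta$. Because $x_*^T(y-x_*)=-\eta^2/2$, we have
$$g(y)=H(x_*)(y-x_*)+O(\eta^2),\qquad x^T(y-x_*)=O(\delta\eta).$$
Using $\gamma\le m$, we obtain
$$y-J^{-1}g(y)-x_*=J^{-1}\big(cxx^T(y-x_*)+O(\delta\eta)\big)=O(\delta\eta/\gamma).$$
For small $\delta/\gamma$ the vector $y-J^{-1}g(y)$ is therefore nonzero. Normalizing it at most doubles its distance from $x_*$. Thus, for a suitable $C_m$, each of the two substeps in (1) multiplies the error by at most $C_m\delta/\gamma\le1/2$. ∎

**Corollary 2.** *Fix an even order $m\ge4$.*

1. *For every nonzero $\mathcal A\in\mathbb{RS}^{[m,n]}$ and every $c\ne0$, the constant (2) satisfies $M\ge(n/6)^{2/3}$ at no fewer than $\lfloor n/2\rfloor$ pairs $\pm x_*$ of eigenvectors.*
2. *For the tensor of $\|x\|^{m-4}f_n(x)$ and $c=1$, we have $M=O(n^{2/3})$ at every eigenvector. For every $|c|\ge1$, MNNM converges to each eigenvector from all starting points in $\Sigma$ within distance $r_mn^{-1/3}$ of it, with $\|x^+-x_*\|=O(n^{2/3})\|x-x_*\|^3$. The number $r_m>0$ and the implied constants depend only on $m$.*

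*Proof.* Theorem 1 with $k=\lfloor n/2\rfloor$ gives $\gamma(x_*)\le m(6/n)^{1/3}\|\mathcal A\|$ at that many pairs. Substitute this in (2) and use $(m-1)^2(m-2)^2\ge2m^2$. For the second part, use (2) and Theorem 3 with $\gamma=\kappa n^{-1/3}/m$. ∎

The first part limits the certified constant. It does not bound the actual attraction regions of a particular tensor, which may be larger than the certified ones.

### 4.2 | Computing *US*-eigenpairs

Let $\mathcal C$ be a complex symmetric tensor of order $m$ and dimension $n$. The algorithm MNNM-US of [5] computes its *US*-eigenpairs [17] as the $\mathcal Z$-eigenpairs of the tensor $\mathcal T\in\mathbb{RS}^{[m,2n]}$ with form
$$(y,z)\longmapsto\operatorname{Re}\ \mathcal C(y+\sqrt{-1}\,z)^m.$$
The norm $\|\mathcal T\|$ is the largest *US*-eigenvalue $\lambda_{\max}$ of $\mathcal C$. For a normalized quantum state this is the entanglement eigenvalue. Real tensors of odd order can have dimension-independent stability, but those arising in this way cannot.

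**Corollary 3.** *For every $m\ge2$ and every $\mathcal C\ne0$, there are at least $n$ US-eigenvectors, distinct modulo multiplication by $m$th roots of unity, whose corresponding eigenvectors of $\mathcal T$ satisfy*
$$\gamma(x_*)\le m(3/n)^{1/3}\lambda_{\max}.$$

*Proof.* The $m$th roots of unity act freely and orthogonally on the unit sphere of $\mathbb C^n=\mathbb R^{2n}$, and they preserve the form of $\mathcal T$. Apply Theorem 1 in dimension $2n$ with $k=n$. ∎

## 5 | CONCLUSIONS

For each fixed even order $m\ge4$, the largest Newton-stability shared by all $\mathcal Z$-eigenpairs of a unit-norm symmetric tensor is $\Theta(n^{-1/3})$. Equivalently, the best possible value of the largest eigenvector condition number is $\Theta(n^{1/3})$, compared with $\Theta(n)$ for real symmetric matrices. The best value of the MNNM constant (2) that holds at all eigenpairs is $\Theta(n^{2/3})$.

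The construction is asymptotic, and the constant $\kappa$ produced by the proof is extremely small. We have not determined how $\Gamma(m,n)$ depends on $m$, or whether the exponent in Corollary 3 is sharp for $m\ge3$.

## APPENDIX

Estimate (8) rests on a monotonicity property of a discrete boundary value problem. The bounds do not depend on the number or the size of the coefficients $\pi_k$.

**Lemma 2.** *Let $\pi_1,\dots,\pi_L\ge0$, and suppose that*
$$\alpha_k=1-\sum_{l>k}\pi_l\beta_l,\qquad \beta_k=1+\sum_{i<k}\pi_i\alpha_i\qquad(1\le k\le L).$$
*Then, for all $k<l$,*
$$|\alpha_l|\le\max\{1,|\alpha_k|\},\qquad |\beta_k|\le\max\{1,|\beta_l|\}.$$

*Proof.* We have $\beta_1=\alpha_L=1$ and
$$\beta_{k+1}=\beta_k+\pi_k\alpha_k,\qquad \alpha_{k+1}=\alpha_k+\pi_{k+1}\beta_{k+1}.$$
Suppose that $\beta_{k+1}$ is the first negative term of its sequence. Then $\alpha_k<0$, and the recurrences make all later terms of both sequences negative. This contradicts $\alpha_L=1$.

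Thus every $\beta_k\ge0$, and $\alpha_1\le\dots\le\alpha_L=1$. This gives the first inequality. If $\alpha_k\le0$, then $\beta_k\le\dots\le\beta_1=1$. If $\alpha_k>0$, then $\beta_k\le\dots\le\beta_l$. This gives the second. ∎

*Proof of (8).* Let $\xi\in\Sigma$ be a critical point of (5) with a nonzero block, so that $R<1$. All implied constants are absolute. In particular, they are independent of $K$, $n$ and $h$. Euler's identity and Banach's theorem give
$$w^T\nabla h(w)=4h(w),\qquad\|\nabla h(w)\|\le4\|w\|^3.$$
We take $n$ large enough that $\theta\le\min\{1/32,K^{-1/2}\}$.

**Step 1. Only one block is nonzero.** We have $|S_k|\le\|y\|\|z\|$ and $|P_k|\le\|y\|\|u\|$. So the last two terms of (6), taken together as a vector indexed by $k$, have norm at most
$$2(\|w\|+2\theta)(\|v\|+2\theta)\|y\|\le(2R+16\theta^2)\|y\|.$$
With $D_j=\operatorname{diag}(d_{jk})_k$, it follows that
$$\|(D_j-\omega I)y^j\|\le(4R+16\theta^2)\|y^j\|.\tag{A1}$$
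Take inner products with $y^j$, sum over $j$, and divide by $\sum_j\|y^j\|^2=1-R$. This gives $|q/(1-R)-\omega|\le4R+16\theta^2$. Since $0\le q/(1-R)-q\le2R$, we obtain
$$|\omega-q|\le6R+16\theta^2.\tag{A2}$$
Together with $\|w\|^4+\|v\|^4\ge R^2/2$, this yields
$$a\|w\|^2+b\|v\|^2\ge\tfrac12\theta R+4R^2,\qquad |a|+|b|=O(\theta+R).\tag{A3}$$

Multiply the two equations (7) by $w^T$ and $-v^T$, respectively, and add them. The terms $v^TB_jw$ cancel, leaving
$$a\|w\|^2+b\|v\|^2=\theta\sum_j\big(v^TB_jy^j-(y^j)^TB_jw\big)-2h(w)+2h(v)\le2\theta\sqrt R+2R^2.$$
By (A3), $R\le\theta^{2/3}\le n^{-2/9}$. Now (A1) shows that each nonzero block has a weight within $20n^{-2/9}$ of $\omega$. Weights of different blocks are more than $n^{-1/6}$ apart. For large $n$, therefore, exactly one block $y=y^j$ is nonzero, and $\|y\|^2=1-R\ge1/2$.

**Step 2. The auxiliary variables are $O(\theta)$.** Multiply the equations (7) by $u^T$ and $-z^T$, respectively, and add them. With only one nonzero block, the terms containing $B$ cancel completely. Hence
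$$a\|w\|^2+b\|v\|^2\le\theta(|a|+|b|)\sqrt R+2R^2+2\theta R^{3/2}.$$
By (A3), $(\theta/2+2R)R=O\big(\theta(\theta+R)\sqrt R\big)$, and so $\sqrt R=O(\theta)$.

Thus $\|u\|$ and $\|z\|$ are $O(\theta)$. By (A2), both $a$ and $b$ equal $\theta+O(\theta^2)$. We may therefore write (7) as
$$\theta u+B^Tz=\theta^2y+\theta^3\rho,\qquad \theta z-Bu=\theta^2y+\theta^3\sigma,\qquad \|\rho\|+\|\sigma\|=O(1).\tag{A4}$$
Define $\alpha_k=1-S_k/\theta^2$ and $\beta_k=1+P_k/\theta^2$. In coordinates, (A4) reads
$$u_k=\theta y_k\alpha_k+\theta^2\rho_k,\qquad z_k=\theta y_k\beta_k+\theta^2\sigma_k.\tag{A5}$$

**Step 3. The coefficients are almost monotone.** Keep $y$ fixed, and regard (A4) as a linear system for $(u,z)$. Its matrix is $\theta I$ plus a skew-symmetric matrix, so it has an inverse of norm at most $1/\theta$. Let $(u^\circ,z^\circ)$ be the solution for $\rho=\sigma=0$. Then
$$\|u-u^\circ\|+\|z-z^\circ\|=O(\theta^2).$$
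Define $\alpha_k^\circ,\beta_k^\circ$ from $(u^\circ,z^\circ)$ by the same formulas as $\alpha_k,\beta_k$. By the Cauchy–Schwarz inequality, $\alpha_k-\alpha_k^\circ$ and $\beta_k-\beta_k^\circ$ are $O(1)$, uniformly in $k$.

Since $u_k^\circ=\theta y_k\alpha_k^\circ$ and $z_k^\circ=\theta y_k\beta_k^\circ$, the sequences $\alpha^\circ,\beta^\circ$ satisfy the hypothesis of Lemma 2 with $\pi_k=y_k^2/\theta$. Consequently
$$|\alpha_l|\le|\alpha_k|+O(1),\qquad |\beta_k|\le|\beta_l|+O(1)\qquad(k<l).\tag{A6}$$

**Step 4. One coordinate dominates.** Put
$$t_k=\frac{(1+R)d_{jk}-\omega}{\theta^3},\qquad \varepsilon_k=|\rho_k|+|\sigma_k|.$$
Then $t_{k+1}-t_k\ge1/(n\theta^3)=K$ and $\sum_k\varepsilon_k^2=O(1)$. Substitute (A5), $S_k=\theta^2(1-\alpha_k)$ and $P_k=\theta^2(\beta_k-1)$ into (6). This gives
$$y_k\big(t_k+\beta_k^2-\alpha_k^2\big)=\theta\big(\rho_k(\alpha_k-1)-\sigma_k(\beta_k-1)\big),$$
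and hence
$$|y_k|\,\big|t_k+\beta_k^2-\alpha_k^2\big|\le\theta\varepsilon_k\big(1+|\alpha_k|+|\beta_k|\big).\tag{A7}$$
Inequality (A7) holds trivially at padded coordinates as well.

By (A5) and Step 2, $\sum_ky_k^2(\alpha_k^2+\beta_k^2)\le C_1$ for an absolute constant $C_1$. Since $\|y\|^2\ge1/2$, the set $E=\{k:\alpha_k^2+\beta_k^2\le4C_1\}$ satisfies $\sum_{k\in E}y_k^2\ge1/4$. On $E$, (A7) gives $|y_kt_k|=O(|y_k|+\theta\varepsilon_k)$, so $\sum_{k\in E}y_k^2t_k^2=O(1)$. There is therefore an index $i\in E$ with
$$|t_i|+|\alpha_i|+|\beta_i|=O(1).$$

For $k>i$ we have $t_k\ge K-O(1)$, and (A6) gives $\alpha_k=O(1)$. For $k<i$ we have $t_k\le-K+O(1)$, and (A6) gives $\beta_k=O(1)$. Once $K$ exceeds an absolute constant, it follows that
$$t_k+\beta_k^2-\alpha_k^2\ge\tfrac K2+\beta_k^2\quad(k>i),\qquad t_k+\beta_k^2-\alpha_k^2\le-\tfrac K2-\alpha_k^2\quad(k<i).$$
Uniformly for real $s$, we have $(1+|s|)/(K/2+s^2)=O(K^{-1/2})$. Thus (A7) yields $|y_k|=O(\theta\varepsilon_k/\sqrt K)$ for every $k\ne i$, and
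$$\Delta:=\Big(\sum_{k\ne i}y_k^2\Big)^{1/2}=O(\theta/\sqrt K).$$

Every nonzero entry of $B$ contains a factor $y_k$ with $k\ne i$, so the Frobenius norm of $B$ is at most $\Delta$. By (A4),
$$\theta w=-B^Tz+\theta^3\rho,\qquad \theta v=Bu+\theta^3\sigma.$$
Hence $\|w\|+\|v\|=O(\Delta+\theta^2)=O(\theta/\sqrt K)$. The component of the unit vector $\xi$ orthogonal to $e_{ji}$ therefore has norm $O(\theta/\sqrt K)$, which proves (8). ∎
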